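# Unavoidable Logarithms in Optimistic Multiclass and List Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic rates for multiclass and list learning are known up to logarithmic factors, and in binary classification all such factors can be removed. We show that with more labels one logarithm stays. Suppose a learner outputs $r$ labels per point and competes with the best $r$-tuple of hypotheses, whose risk is $L$. Over classes of Natarajan dimension at most $d$ and DS dimension at most $D$, where $2\le d\le D$, the minimax excess risk is at least a constant times
$$
\min\left\{1-L,\ \sqrt{\frac{L(1-L)\Delta}{n}}+\frac{\Delta+rD}{n}\right\},
\qquad \Delta=rd\log\frac{2r}{1-L}.
$$
Hence the list theorem of Li, Han, Jiang and Gao has no logarithm-free form, even for realizable data. Ordinary multiclass learning also acquires a logarithm as $L\to1$. The factor $\log r$ comes from an explicit class of DS dimension at most two: the sliding windows of a binary string. We prove a matching upper bound for every $n$ when $L\ge(2r)^{-O(1)}$, and for every $L>0$ once $n$ is large. In particular, the agnostic sample complexity of competing with $r$-tuples is $\Theta(rd\log(2r)/\varepsilon^2+rD/\varepsilon)$.

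## 1 Introduction

A risk bound that is tight up to logarithms leaves open whether the logarithms belong to the problem or to the proof. For binary classes they belong to the proof. At VC dimension $d$ and oracle risk $L\le1/8$, the optimal excess risk from $n\ge d$ observations has order
$$
\sqrt{Ld/n}+d/n \tag{1.1}
$$
by [DL95, MQZ26].

Multiclass learning has two parameters, the Natarajan dimension $d$ and the Daniely–Shalev-Shwartz (DS) dimension $D$ [BCD+22, CEH+26, Pab26]. Li, Han, Jiang and Gao [LHJG26] extended (1.1) to this setting. They also treated learners that output $r$ labels and compete with the best $r$-tuple of hypotheses. At fixed confidence, their Theorem 5.1 bounds the excess risk by a constant times
$$
\sqrt{\frac{L\,rd\log^3n}{n}}+\frac{rd\log^3n+rD\log^2n}{n}. \tag{1.2}
$$
For $r=1$ they match this up to logarithms when $L\le1/8$, and they ask whether the logarithms can be dropped. We study how far (1.2) can be improved over the full range of $r$ and $L$.

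**Why the natural guess fails.** The comparator's loss has variance $L(1-L)$, which suggests the rate $\sqrt{L(1-L)rd/n}+rD/n$. This guess is too small for two reasons. When the comparator is rarely correct, about $r/(1-L)$ labels can be equally plausible at each point, and choosing among them has a price. Separately, $r$ hypotheses from a class of constant dimension can jointly encode order $r\log r$ bits.

The second effect resembles the growth of VC dimension under unions [EA07, Eis09], but that phenomenon does not by itself bound a list learner. Wherever components of the comparator coincide, the learner has spare slots with which to hedge. We therefore construct many tuples whose components disagree at every point.

**The result.** Write $A=1-L$ for the oracle accuracy, and put
$$
\Delta=rd\log\frac{2r}{A},\qquad
\Psi_n(\Delta)=\min\left\{A,\ \sqrt{\frac{LA\Delta}{n}}+\frac{\Delta+rD}{n}\right\}. \tag{1.3}
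$$
Theorem 3.1 shows that the minimax excess risk is $\Omega(\Psi_n(\Delta))$ for all $n$, $r$ and $L$. Theorem 4.1 matches it for all $n$ whenever $L\ge(2r)^{-\kappa}$, with a constant depending only on $\kappa$. Theorem 5.1 matches it with a universal constant for every $L\in(0,1)$ and all large $n$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Binary | (1.1) [MQZ26] | (1.1) [DL95] |
| Multiclass, $L\le\frac18$ | (1.2) with $r=1$ [LHJG26] | $\sqrt{Ld/n}+D/n$ [LHJG26] |
| $r$-tuples, $L\le\frac1{8(r+1)}$ | (1.2) [LHJG26] | $\sqrt{Ld_{\rm N}^r/n}+d_{\rm DS}^r/n$ [LHJG26] |
| **$r$-tuples, this work** | $\Psi_n(\Delta)$ in the ranges above | $\Psi_n(\Delta)$ for all $L\in[0,1)$ |

*Table 1. Excess risk up to constants. Here $d_{\rm N}^r\le d$ and $d_{\rm DS}^r\le D$ are the list dimensions of [CP23].*

**What is borrowed.** The switching pattern in our example is that of the omega network and of nonsingular feedback shift registers [Law75, Gol67]. The testing argument is of Fano type [Tsy09]. Calibration by an anchor point and the fiber argument follow [LHJG26].

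In the upper bound, learning a menu by multiplicative weights is due to [CEH+26]. Counting shattered structures goes back to Sauer-type lemmas [Nat89, HL95]. Such counts serve as prediction potentials in [AHHM21] and, with abstention, in [GHMS23]. Experts indexed by subsequences appear in [HMR+23]. Chaining is due to [Dud67] and was combined with information bounds in [AAV18].

**What the paper adds.** The main contribution is the lower bound, and in particular the sliding-window class. To show that the bound is the right one, we give a menu whose coverage error has no logarithm, and a chaining argument that pays for the identity of a tuple with a single logarithm. Together the two bounds show that the logarithm multiplies $d$ and not $D$. One consequence is that the Natarajan dimension enters the *realizable* sample complexity of tuples (Corollary 4.3), although for single hypotheses that complexity depends only on the DS dimension [Pab26].

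**Further related work.** For $r$-lists competing with a single hypothesis, [Pab26] proves the lower bound $\Omega(rd_{\rm N}^r/\varepsilon^2+d_{\rm DS}^r/\varepsilon)$ and matches it up to logarithms. The transductive form of the two-dimension multiclass rate is studied in [Dew26]. Logarithm-free online multiclass regret is obtained in [AB26]. We know of no earlier lower bound for these PAC problems that contains either logarithm in (1.3).

**Scope.** All bounds are in expectation. Domains and alphabets are finite, and no bound depends on their sizes. Learners may be randomized and may know $L$. These conventions make the lower bound stronger. They also mean that our upper bounds do not replace the parameter-free, high-probability guarantee of [LHJG26].

**Organization.** Section 2 fixes the setting. Section 3 gives the lower bound, Section 4 the upper bound, and Section 5 its extension to small $L$. Section 6 discusses what remains. The longer proofs are in Appendices A–C.

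## 2 Setting and proof architecture

**Notation.** Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive universal constants.

### 2.1 The minimax quantity

Let $\mathcal H\subseteq[K]^{\mathcal X}$. A sequence of points is *Natarajan-shattered* if the trace of $\mathcal H$ on it contains a product of two-element sets. A *pseudo-cube* is a nonempty finite set of vectors in which every vector has, for each coordinate, a neighbor differing from it exactly there. A sequence is *DS-shattered* if the trace contains a pseudo-cube. The two dimensions are the largest lengths of such sequences [Nat89, DS14], and the first never exceeds the second.

A *menu of size $s$*, or *$s$-list*, assigns at most $s$ labels to each point. Under a distribution $\mathcal D$, the risk of a list $\lambda$ is $L_{\mathcal D}(\lambda)=\mathbb P(Y\notin\lambda(X))$. A tuple $\vec h\in\mathcal H^r$ defines the list $\Lambda_{\vec h}(x)=\{h^1(x),\dots,h^r(x)\}$. The *oracle risk* is $L_r^\star(\mathcal D)=\min_{\vec h}L_{\mathcal D}(\Lambda_{\vec h})$. We study
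$$
\mathcal E_n=\sup_{\mathcal H}\ \inf_{\widehat\lambda}\ \sup_{\mathcal D:\,L_r^\star(\mathcal D)=L}\ \mathbb E\,L_{\mathcal D}(\widehat\lambda)-L .
$$
Here $\mathcal H$ ranges over classes of Natarajan dimension at most $d$ and DS dimension at most $D$. The learner $\widehat\lambda$ maps $n$ iid observations to an $r$-list. Throughout, $r\ge1$, $2\le d\le D$, $0\le L<1$ and $A=1-L$. Trivially $\mathcal E_n\le A$.

### 2.2 Imported results

**Lemma 2.1.**

(a) For every $D$ there is a pseudo-cube on $D$ coordinates with Natarajan dimension at most one ([BCD+22]; this form is [LHJG26, Lemma 4.2]).

(b) Both dimensions are additive under products of classes on disjoint domains [LHJG26, Lemma 4.4].

(c) If $\mathcal H$ has DS dimension at most $D$, there is an order-invariant map $T\mapsto\mathsf P_T$ from samples to classifiers with the following property. Every sample $T$ labeled by a member of $\mathcal H$ has at most $D$ indices $i$ with $\mathsf P_{T-i}(x_i)\ne y_i$.

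Part (c) describes the one-inclusion predictor. It combines the density bound [Pab26, Theorem 1] with the standard orientation argument [DS14, ACSZ23].

### 2.3 Where the logarithm comes from

Both directions rest on one heuristic count. Each component of a tuple covers mass about $A/r$, so the labels that matter at a point should number polynomially in $r/A$. On such an alphabet, a class of Natarajan dimension $d$ can have $(r/A)^{\Theta(d)}$ essentially different members. Naming $r$ of them takes order $\Delta$ bits.

The lower bound makes every one of these bits affect the risk. The upper bound shows that restricting the alphabet costs only $O(rD/n)$, and that finer distinctions between hypotheses contribute a convergent series.

## 3 The lower bound and its two switchboards

**Theorem 3.1 (Lower bound).** For all $n\ge1$, we have $\mathcal E_n\ge c\,\Psi_n(\Delta)$. In the hard distributions, the oracle tuple is optimal among all $r$-lists.

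Take $d=D=2$, fix any $L$, and let $r\to\infty$ with $n\ge\Delta/A$. The theorem then rules out every bound of the form $C(\sqrt{Lrd/n}+rD/n)$.

Both logarithms come from the following structure.

**Definition 3.2 (Switchboard).** An *$(M,k)$-switchboard* for $(\mathcal H,r)$ consists of:

- an anchor point $x_0$ with a set $Y_0$ of $r$ labels;
- further points $x_1,\dots,x_N$, each carrying $M/N$ *switches*;
- for each switch, $k$ *options*, each a set of $w$ labels;
- at each $x_i$ with $i\ge1$, a set of $r-wM/N\le r/2$ *fixed* labels.

The options and fixed labels at a point are pairwise disjoint. A setting $\sigma\in[k]^M$ *selects* the fixed labels and one option from each switch, hence $r$ labels at each $x_i$. We require that for every $\sigma$, some tuple in $\mathcal H^r$ has list $Y_0$ at $x_0$ and exactly the selected labels at each $x_i$.

**Lemma 3.3 (Switchboards are hard).** Suppose $(\mathcal H,r)$ has an $(M,k)$-switchboard with $2\le k\le1+1/A$. After unused labels are added to the alphabet, every learner has expected excess risk at least
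$$
\frac1{32}\min\left\{LA,\ \sqrt{LA\,M\log k/n}\right\}
$$
on some distribution of oracle risk exactly $L$. If $k=2$, the same holds with the bound $\frac1{16}\min\{A,M/n\}$.

The proof is in Appendix A. It remains to make $M\log k$ large.

### 3.1 Sliding windows force $\log r$

**Lemma 3.4.** For $r\ge2$, some class of DS dimension at most $d$ has an $(M,2)$-switchboard with $M\log2\ge rd\log r/24$.

*Proof.* Let $b=\lfloor\log_2r\rfloor$. For each string $v\in\{0,1\}^{2b}$, define a hypothesis on $x_0,\dots,x_b$ by
$$
h_v(x_0)=(v_1,\dots,v_b),\qquad h_v(x_i)=(v_i,\dots,v_{i+b})\quad(1\le i\le b).
$$
Add $r-2^b<r/2$ constant hypotheses, each with a new label of its own. Their labels are the fixed labels.

*Dimension.* Any two windows overlap, since all contain position $b$. So among any three windows, the middle one lies in the union of the other two, and its label is determined by theirs. Thus on three or more points, no $h_v$ has a neighbor in a middle coordinate. The constant hypotheses agree with no other hypothesis anywhere, so they have no neighbors either. The DS dimension is at most two.

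*Switches.* At $x_i$, place one switch for each $u\in\{0,1\}^{b-1}$, with options
$$
\{0u0,\ 1u1\}\qquad\text{and}\qquad\{0u1,\ 1u0\}.
$$
Given a setting $(\sigma_{i,u})$ with values in $\{0,1\}$, extend each of the $2^b$ seeds $(v_1,\dots,v_b)$ by
$$
v_{i+b}=v_i+\sigma_{i,(v_{i+1},\dots,v_{i+b-1})}\pmod2,\qquad i=1,\dots,b .
$$
Each step $(v_i,\dots,v_{i+b-1})\mapsto(v_{i+1},\dots,v_{i+b})$ is a bijection of $\{0,1\}^b$, because $v_i$ can be recovered from the image. Hence, for every $i$, the blocks $(v_i,\dots,v_{i+b-1})$ of the $2^b$ strings run through all of $\{0,1\}^b$. Their labels at $x_i$ are therefore exactly the selected options. Their labels at $x_0$ are the $2^b$ seeds, whatever the setting. With the constants, this gives the required $r$-tuple.

Finally take the product of $\lfloor d/2\rfloor$ copies, and use the anchor of the first. By Lemma 2.1(b) the DS dimension is at most $d$, and
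$$
M=\lfloor d/2\rfloor\,b\,2^{b-1}\ge\frac d3\cdot\frac{\log_2r}2\cdot\frac r4 .\qquad\square
$$

### 3.2 Many plausible labels force $\log(1/A)$

**Lemma 3.5.** Let $k=\lfloor1/A\rfloor+1$. Some class of DS dimension $d$ has an $(M,k)$-switchboard with $M\log k\ge\frac14rd\log(2/A)$.

*Proof.* Take all functions from $\{x_0,\dots,x_{d-1}\}$ to $[rk]$. At each $x_i$ with $i\ge1$, split the labels into $r$ switches with $k$ singleton options each. Then $M=r(d-1)\ge rd/2$. Since $k\ge\max\{2,1/A\}$, we have $\log k\ge\frac12\log(2/A)$. $\square$

### 3.3 Assembling the three terms

The DS term uses $r$ copies of a pseudo-cube on the same points. The proof is in Appendix A.

**Lemma 3.6.** There is a class of Natarajan dimension at most one and DS dimension at most $D$ on which every learner has expected excess risk at least $\frac18\min\{A,rD/n\}$, for some distribution of oracle risk exactly $L$.

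*Proof of Theorem 3.1.* Since $\Delta=rd\log r+rd\log(2/A)$, one of the two switchboards has $M\log k\ge\Delta/28$. Lemma 3.3 gives
$$
\mathcal E_n\ge c\min\{LA,\sqrt{LA\Delta/n}\}. \tag{3.1}
$$
We claim that also
$$
\mathcal E_n\ge c\min\{A,\Delta/n\}. \tag{3.2}
$$
If $A>1/2$, both switchboards have $k=2$, and the second part of Lemma 3.3 applies. If $A\le1/2$, then $LA\ge A/2$, and (3.2) follows from (3.1) because $\sqrt{A\Delta/n}\ge\min\{A,\Delta/n\}$.

Use (3.1) when $\Delta/n\le LA$, and (3.2) otherwise. This gives $\mathcal E_n\ge c\min\{A,\sqrt{LA\Delta/n}\}$. Averaging this bound with (3.2) and Lemma 3.6 proves the inequality. Optimality of the oracle tuple is part of the calibration in Appendix A. $\square$

## 4 A matching upper bound

**Theorem 4.1 (Upper bound).** Let $\bar L=\max\{L,\min\{1,rd/n\}\}$ and $\Delta^+=\Delta+rd\log(1/\bar L)$. Then $\mathcal E_n\le C\,\Psi_n(\Delta^+)$ for all $n\ge1$.

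If $L\ge(2r)^{-\kappa}$, then $\Delta^+\le(1+\kappa)\Delta$, so Theorem 3.1 is tight.

For a fixed class there are finitely many deterministic learners. By the minimax theorem, it suffices to do well on average under each finitely supported prior on distributions. We prove the following form.

**Proposition 4.2.** Let the prior have mean oracle risk $L$. Let $0<\varepsilon\le1$ and $v=\max\{\varepsilon,\min\{L,A\}\}$. Some learner has average excess risk at most $\varepsilon$ provided that
$$
n\ge C\left(\frac{v\,rd\log(2r/v)}{\varepsilon^2}+\frac{rD}{\varepsilon}\right).
$$

**Corollary 4.3 (Sample complexities).** In the worst case over classes, the number of observations needed for expected excess risk $\varepsilon\le c$ is as follows.

(a) Against $r$-tuples, with no restriction on the distribution:
$$\Theta\big(rd\log(2r)/\varepsilon^2+rD/\varepsilon\big).$$

(b) Against $r$-tuples, with $L=0$ and $\varepsilon\ge(2r)^{-\kappa}$:
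$$\Theta_\kappa\big(r(D+d\log(2r))/\varepsilon\big).$$

(c) For $r=1$, with $A\le1/2$ and $\varepsilon\le cA$:
$$\Theta\big(Ad\log(1/A)/\varepsilon^2+D/\varepsilon\big).$$

*Proof.* The lower bounds are Theorem 3.1, with $L=1/2$ in (a). For the upper bounds apply Proposition 4.2. In (a), $v\log(2r/v)\le2\log(2r)$ for every prior. In (b), $v=\varepsilon$, and in (c), $v=A$. $\square$

**The two modules.** The DS dimension is used only in the next lemma, proved in Appendix B.1.

**Lemma 4.4 (Menus).** For $0<\gamma\le1$, there is a randomized rule that uses at most $160D/\gamma$ observations and returns a menu $\mu$ of size at most $3200/\gamma^2$. For every $\mathcal D$ and every $h\in\mathcal H$, it satisfies
$$
\mathbb E\,\mathbb P\big(h(X)=Y\notin\mu(X)\big)\le\gamma .
$$

The Natarajan dimension enters through a weighted count. Fix a menu $\mu$ of size $s$, a sequence $P=(x_1,\dots,x_N)$, and $\omega>0$. A *box* is a set $T\subseteq[N]$ together with a two-element set $\beta_i\subseteq\mu(x_i)$ for each $i\in T$. A subclass $F\subseteq\mathcal H$ *shatters* the box if its trace on $(x_i)_{i\in T}$ contains $\prod_{i\in T}\beta_i$. Let $W_P(F)$ be the sum of $\omega^{|T|}$ over the boxes that $F$ shatters, so that $W_P(\varnothing)=0$. Write $F_{x,y}=\{h\in F:h(x)=y\}$, and let $P-i$ be $P$ without its $i$th entry.

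**Lemma 4.5 (Box counts).** For nonempty $F$:

(a) $1\le W_P(F)\le(e\max\{1,N\omega s^2/d\})^d$.

(b) $\sum_i\big(W_P(F)-W_{P-i}(F)\big)\le d\,W_P(F)$.

(c) $W_P(F_{x_i,y})=W_{P-i}(F_{x_i,y})$, and
$$
\sum_{y\in\mu(x_i)}W_P(F_{x_i,y})\le W_{P-i}(F)+\omega^{-1}\big(W_P(F)-W_{P-i}(F)\big).
$$

*Proof.* The empty box is shattered, and every shattered box has $|T|\le d$. Put $a=\max\{1,N\omega s^2/d\}$. For $j\le d$, the boxes with $|T|=j$ have total weight at most $(N\omega s^2)^j/j!\le a^dd^j/j!$. Summing gives (a).

The difference $W_P(F)-W_{P-i}(F)$ is the weight of the shattered boxes with $i\in T$, which gives (b).

A box shattered by $F_{x_i,y}$ omits $i$. If it is shattered for $k\ge1$ labels $y\in\mu(x_i)$, then $F$ shatters both the box and $\binom k2\ge k-1$ of its extensions to $T\cup\{i\}$. This gives (c). $\square$

**How the proof works.** We compare the Bayes learner with imaginary forecasters that are occasionally told which component of the oracle tuple produced a label. Each hint shrinks a box count, so the hints carry little information, as long as the forecaster seldom covers labels that the tuple misses. If it covers many such labels, it outperforms the tuple, and we stop refining. Chaining over the frequency of hints then gives Proposition 4.2. The details are in Appendix B.

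## 5 Extension: the leading term at small oracle risk

Theorem 4.1 has an extra $\log(1/L)$ when $L$ is smaller than every fixed power of $1/(2r)$. This factor is absent from the leading term.

**Theorem 5.1.** For every $L\in(0,1)$ there is $n_0=n_0(r,d,D,L)$ such that, for all $n\ge n_0$,
$$
c\sqrt{\frac{LA\,rd\log(2r/A)}n}\ \le\ \mathcal E_n\ \le\ C\sqrt{\frac{LA\,rd\log(2r/A)}n}.
$$

The constants $c,C$ are universal, and $n_0$ does not depend on the class. The proof, in Appendix C, counts boxes only on points where a preliminary list errs. Where that count is unreliable, the forecaster falls back on the preliminary list.

## 6 Discussion

**The two ends of the risk scale differ.** The variance $L(1-L)$ is symmetric in $L$ and $1-L$, but the rate in Theorem 5.1 is not. A nearly perfect comparator leaves few plausible labels. A nearly useless one leaves many, and the learner pays for the search.

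**Limitations.** When $L$ is below every fixed power of $1/(2r)$ and $n<n_0$, our bounds differ by the replacement of $\Delta$ with $\Delta^+$. In particular, we do not settle the logarithm-free question of [LHJG26] for $r=1$ uniformly in $L$ and $n$. The lower bound assumes $d\ge2$, and the learners are not efficient.

**Open questions.**

1. Does Corollary 4.3(b) hold for all small $\varepsilon$ with a universal constant?
2. Can a class of Natarajan dimension one force the factor $\log r$?

## A Proofs for the lower bound

### A.1 Calibration

Suppose masses have been assigned to labeled pairs at $x_1,\dots,x_N$. Suppose also that a tuple lists $r$ heaviest labels at each of these points, and lists an $r$-element set $Y_0$ at $x_0$. Let it cover mass $a_1\le A/2$ and miss mass $a_2\le L$ on $x_1,\dots,x_N$.

At $x_0$, give mass $(A-a_1)/r$ to each label of $Y_0$, and spread mass $L-a_2$ evenly over $\lceil2r/A\rceil$ new labels. Each new label has mass at most $A/(2r)\le(A-a_1)/r$. The total mass is one, the tuple is optimal at every point, and its risk is exactly $L$.

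In each family below, $a_1$ and $a_2$ do not depend on the hidden parameter. So the anchor reveals nothing, and it contributes nonnegative excess risk.

### A.2 Proof of Lemma 3.3

Let $\sigma$ be uniform. By Definition 3.2, $Nr\le2Mw$.

*Noisy labels.* We may assume $L>0$. Put
$$
a=\frac{LA}8,\qquad u=\frac a{Mw},\qquad \gamma=\min\left\{1,\sqrt{\frac{M\log k}{8an}}\right\}.
$$
At each $x_i$, give mass $u(1+\gamma)$ to every selected label, and mass $u$ to every label of an unselected option. Then $a_1\le2Nru\le4a\le A/2$ and $a_2=(k-1)a\le L$. Calibration gives a distribution $\mathcal D_\sigma$.

A list containing $j$ selected labels at $x_i$ covers mass at most $ru+ju\gamma$ there. So each missed selected label costs at least $u\gamma$ in excess risk. The fixed labels have maximal mass under every $\sigma$, so we may assume that the learner lists them all. It then lists at most $Mw$ option labels in total.

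Fix a switch $\nu$, and let $\bar{\mathcal D}$ be the average of $\mathcal D_\sigma$ over $\sigma_\nu$. The sample $S$ satisfies
$$
I(\sigma_\nu;S)\le I(\sigma_\nu;S\mid\sigma_{-\nu})\le n\,\mathbb E\,\chi^2(\mathcal D_\sigma\,\|\,\bar{\mathcal D})\le nwu\gamma^2\le\tfrac18\log k .
$$
For each of the $Mkw$ option labels, let $\beta$ be the probability that the learner lists it. Let $\alpha$ be the same probability given that its option is selected. Write $\bar\alpha,\bar\beta$ for the averages over these labels, so that $\bar\beta\le1/k$. Data processing and convexity of the binary divergence give $\mathrm{kl}(\bar\alpha\|\bar\beta)\le\frac18\log k$. On the other hand,
$$
\mathrm{kl}\left(\tfrac34\,\middle\|\,\tfrac1k\right)\ge\tfrac34\log k+\tfrac14\log\tfrac k{k-1}-0.563>\tfrac18\log k .
$$
The last step is a direct check for $k=2$, and follows from $\frac58\log3>0.563$ for $k\ge3$. Hence $\bar\alpha\le3/4$.

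The expected number of missed selected labels is $Mw(1-\bar\alpha)$. The expected excess risk is therefore at least $a\gamma/4$, which is the first bound.

*Noiseless labels.* Let $k=2$. Give mass $u=\min\{A/(2Nr),1/(2nw)\}$ to each selected pair, give none to the other pairs at $x_1,\dots,x_N$, and calibrate. Each switch is unobserved with probability $(1-wu)^n\ge1/2$. All settings consistent with the sample have equal likelihood, so the unobserved switches remain uniform.

Consider a point with $j$ unobserved switches. There, $r-wj$ labels are known to be selected, and every other label is selected with conditional probability at most $1/2$. Any $r$-list thus misses at least $wj/2$ selected labels in conditional expectation. The expected excess risk is at least $Mwu/4\ge\frac1{16}\min\{A,M/n\}$. $\square$

### A.3 Proof of Lemma 3.6

Let $V$ be the pseudo-cube of Lemma 2.1(a). For $j\in[r]$ and $v\in V$, put $h_{j,v}(x_0)=j$ and $h_{j,v}(x_i)=(j,v_i)$ for $1\le i\le D$.

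Two hypotheses that agree anywhere have the same $j$. So $x_0$ lies in no shattered set of size at least two, and a Natarajan-shattered pair would already be shattered by $V$. This proves the dimension claims.

Draw $v^1,\dots,v^r$ independently and uniformly from $V$. Give mass $u=\min\{A/(2rD),1/(2n)\}$ to each pair $(x_i,(j,v^j_i))$, and calibrate. Each of these $rD$ pairs is unobserved with probability at least $1/2$.

Given the sample, $v^j$ is uniform on the members of $V$ consistent with it. Suppose the pair indexed by $(i,j)$ is unobserved, and group those members by their coordinates other than $i$. Each group has at least two members, with distinct $i$th coordinates. So each value of $v_i^j$ has conditional probability at most $1/2$. As in A.2, each unobserved pair costs at least $u/2$. The expected excess risk is at least $rDu/4$. $\square$

## B Proofs for the upper bound

### B.1 Proof of Lemma 4.4

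Let $k$ be the least integer with $20\cdot2^{-k}\le\gamma$. Start from the empty menu and run stages $i=1,\dots,k$. In stage $i$, put $b=2^i$ and $N=Db$.

Draw $N$ observations. Each $T\subseteq[N]$ defines an expert $\mathsf P_T$ by Lemma 2.1(c), with initial weight $b^{-|T|}(1-1/b)^{N-|T|}$. These weights sum to one.

Now process $N$ fresh observations. Before round $t$, let $\nu_t(x)$ be the set of labels predicted at $x$ by at least a fraction $b^{-2}$ of the current weight. If $\nu_t$ misses the observed label, multiply the weights of the correct experts by $b$. At the end, add $\nu_t$ to the menu for a uniformly random $t$.

Since $2^k\le40/\gamma$, the stages use at most $4D2^k\le160D/\gamma$ observations. They add at most $2\cdot4^k\le3200/\gamma^2$ labels per point.

Each round multiplies the total weight by at most $1+1/b$, so the total stays below $e^D$. Expert $T$ starts with weight at least $b^{-|T|}e^{-2D}$. Hence the number of rounds in which it is correct while $\nu_t$ misses is at most
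$$
|T|+3D/\log b\le|T|+5D. \tag{B.1}
$$

Condition on the menu $\mu$ at the start of the stage, and put $\alpha=\mathbb P(h(X)=Y\notin\mu(X))$. We may assume $\alpha>0$. For the analysis, form $T$ by keeping each first-batch observation in this event independently with probability $\rho=\min\{1,4D/(N\alpha)\}$. Then $\mathbb E|T|\le4D$.

Thin $N+1$ observations in the same way. Lemma 2.1(c) and exchangeability give
$$
\mathbb E\,\mathbb P\big(h(X)=Y\notin\mu(X),\ \mathsf P_T(X)\ne Y\big)\le\frac D{\rho(N+1)}\le\frac\alpha4+\frac1b .
$$
By (B.1), the expected mass on which $\mathsf P_T$ is correct and the added menu misses is at most $9D/N=9/b$. So the expected miss after stage $i$ satisfies $\alpha_i\le\alpha_{i-1}/4+10\cdot2^{-i}$. Induction gives $\alpha_i\le20\cdot2^{-i}$. $\square$

### B.2 The Bayes learner

Draw $\mathcal D$ from the prior, and let $\vec h$ be an optimal tuple for it. Put $m=\lfloor n/4\rfloor$, and take two blocks $S_1$ and $S_2=((X_t,Y_t))_{t\le2m}$ of $2m$ observations each.

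For $t\le m$, let $\mathcal F_t$ be generated by $S_1$, the seeds used to process $S_1$, the points $X_1,\dots,X_{2m}$, and the labels $Y_1,\dots,Y_{t-1}$. Let $p_t$ be the conditional law of $Y_t$ given $\mathcal F_t$. For random functions $f_t:[K]\to\mathbb R$, write
$$
\langle f\rangle=\frac1m\sum_{t\le m}\mathbb E\,f_t(Y_t),\qquad
\langle f\rangle_p=\frac1m\sum_{t\le m}\mathbb E\sum_yp_t(y)f_t(y).
$$
Let $g_t$ be the indicator of $\Lambda_{\vec h}(X_t)$, so that $\langle g\rangle=A$.

The *Bayes learner* draws $t\in[m]$ uniformly. At a point $x$, it lists the $r$ most probable labels under $p_t$, computed with $x$ in place of $X_t$. Given $\mathcal D$, the pair $(X_t,Y_t)$ is independent of everything else the learner uses. Its expected accuracy $B$ is therefore the average of $\mathbb E\max_{|U|\le r}p_t(U)$ over $t$. We must bound its excess risk $R=A-B$.

### B.3 Hinted forecasters

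A forecaster has a *scale* $\eta$, a *budget* $\Gamma$, and a *rate* $z=\Gamma/(m\eta)\le1/2$. It uses a menu $\mu$ and a potential $W$ on subclasses, both $\mathcal F_1$-measurable. We require $W(\varnothing)=0$, and $1\le W(F)\le e^{\Gamma/r}$ for nonempty $F$.

The forecaster maintains classes $F^1,\dots,F^r$, all initially $\mathcal H$. In round $t$ it computes
$$
q_t^j(y)=\mathbf 1\{y\in\mu(X_t)\}\frac{W(F^j_{X_t,y})}{W(F^j)},\qquad Q_t=\sum_{j=1}^rq_t^j .
$$
Using only $\mathcal F_t$ and earlier hints, it declares the round *trusted* or not, and issues a forecast $f_t:[K]\to[0,1]$.

The round is *open* if it is trusted, $Y_t\in\mu(X_t)$, and $Q_t(Y_t)<1$. Let $o_t$ indicate this event. In an open round with $g_t(Y_t)=1$, a *hint* arrives with probability $z$. It is the least $j$ with $h^j(X_t)=Y_t$, and it replaces $F^j$ by $F^j_{X_t,Y_t}$. No other round has a hint. Thus $h^j\in F^j$ throughout.

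We compare this with an *imitation* that does not know $\vec h$. In an open round, the imitation issues hint $j$ with probability $zq_t^j(Y_t)$. With the remaining probability, and in all other rounds, it issues none. Its classes also stay nonempty. Define $\operatorname{cost}(f)$ as the expected logarithm, under the true process, of the true probability of the hint sequence divided by its imitation probability.

**Lemma B.1.** We have $\langle o\,g\,(1-Q)\rangle\le\eta$ and $\operatorname{cost}(f)\le zm\big(\eta+2\langle o\,(1-g)\,Q\rangle\big)$.

*Proof.* A hint $j$ multiplies $W(F^j)$ by $q_t^j(Y_t)$. So the sum of $\log(1/q_t^j(Y_t))$ over all hints telescopes to at most $\Gamma=zm\eta$. Each term is at least $1-q_t^j(Y_t)\ge1-Q_t(Y_t)$, and each eligible round has a hint with probability $z$. This gives the first bound.

The rounds with a hint contribute the same sum to the cost. An open round without a hint contributes $\log\frac{1-z}{1-zQ_t(Y_t)}\le0$ if $g_t(Y_t)=1$. It contributes $-\log(1-zQ_t(Y_t))\le2zQ_t(Y_t)$ otherwise. The remaining rounds contribute zero. $\square$

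Put $\operatorname{gap}(f)=\langle f\rangle-\langle f\rangle_p$ and $\operatorname{dist}(f)=\langle|f-g|\rangle$. A constant forecast needs no hints, and has zero cost and zero gap.

**Lemma B.2.** For two forecasters with independent hint coins, and for $0<\beta\le1/2$,
$$
\operatorname{gap}(f)-\operatorname{gap}(f')\le\beta\big(\operatorname{dist}(f)+\operatorname{dist}(f')\big)+\frac{\operatorname{cost}(f)+\operatorname{cost}(f')}{\beta m}.
$$

*Proof.* Let $\phi=f-f'$ and
$$
Z=\prod_{t\le m}\frac{1+\beta\phi_t(Y_t)}{1+\beta\sum_yp_t(y)\phi_t(y)} .
$$
When both hint sequences are imitated, the hints before round $t$ are functions of $\mathcal F_t$ and independent coins. Given these hints, $Y_t$ still has law $p_t$. So $Z$ has mean one under the imitation.

Changing measure and applying Jensen's inequality gives $\mathbb E\log Z\le\operatorname{cost}(f)+\operatorname{cost}(f')$ under the true process. Now use $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, together with $\phi^2\le|f-g|+|f'-g|$. $\square$

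Call a forecaster *good* if
$$
\langle f\rangle_p\le B+\eta,\qquad
\langle(g-f)_+\rangle\le4\eta,\qquad
\operatorname{cost}(f)\le zm\big(3\eta+2\operatorname{dist}(f)\big). \tag{B.2}
$$

**Lemma B.3.** There is a universal $C_1$ such that a good forecaster exists at every scale $\eta\in(0,1]$ and budget $\Gamma\ge C_1rd\log(2r/\eta)$, provided that $z\le1/2$ and $2m\ge160rD/\eta$.

*Proof.* Obtain $\mu$ from $S_1$ by Lemma 4.4 with $\gamma=\eta/r$. The labels of $\vec h$ outside $\mu$ then have expected mass at most $\eta$. Take $W=W_P$ with $P=(X_1,\dots,X_{2m})$ and $\omega=rd/(m\eta)$. Lemma 4.5(a) gives $r\log W\le C_1rd\log(2r/\eta)$. Trust every round, and put $f_t=\min\{1,Q_t\}$.

At the label $Y_t$ we have
$$
(g-f)_+\le g\,\mathbf 1\{Y_t\notin\mu(X_t)\}+o\,g\,(1-Q),\qquad o\,(1-g)\,Q\le|f-g|.
$$
So Lemma B.1 gives the last two conditions of (B.2).

For the first condition, Lemma 4.5(c) gives $\sum_yf_t(y)\le r+\delta_t$, where
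$$
\delta_t=\omega^{-1}\sum_j\left(1-\frac{W_{P-t}(F^j)}{W_P(F^j)}\right).
$$
The function $rf_t/(r+\delta_t)$ is a convex combination of indicators of sets of size at most $r$. Hence $\sum_yp_t(y)f_t(y)\le\max_{|U|\le r}p_t(U)+\delta_t$.

The potential ignores the order of $P$. So the classes at the start of round $t$ are unchanged when $X_t,\dots,X_{2m}$ are permuted. There are more than $m$ of these points, and they are exchangeable. Lemma 4.5(b) therefore yields $\mathbb E\,\delta_t\le rd/(\omega m)=\eta$. $\square$

### B.4 Chaining

**Lemma B.4.** Let $\eta_0\ge\min\{L,A\}$ and $\eta_i=2^{-i}\eta_0$. Suppose there are good forecasters at scales $\eta_1,\dots,\eta_J$, with nondecreasing budgets $\Gamma_i$ and with rates $z_i\le1/36$. Then
$$
R\le9\eta_J+180\sum_{i=1}^J\sqrt{\eta_i\Gamma_i/m}.
$$

*Proof.* Assume $R>0$. At level zero use the constant forecast $0$ if $A\le L$, and the constant forecast $1$ otherwise. Then $\operatorname{gap}_0=0$ and $\operatorname{dist}_0\le\eta_0$.

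For $i\ge1$, the identity $|f-g|=2(g-f)_++f-g$ and (B.2) give
$$
0\le\operatorname{dist}_i\le9\eta_i+\operatorname{gap}_i-R. \tag{B.3}
$$
Let $i^*$ be the first level with $\operatorname{gap}_i\ge R$, or $J$ if there is none. In either case $R\le9\eta_J+\operatorname{gap}_{i^*}$.

Fix $1\le i\le i^*$, and put $x_i=(\operatorname{gap}_i-\operatorname{gap}_{i-1})_+$. Since $\operatorname{gap}_{i-1}<R$, we have
$$
\operatorname{dist}_{i-1}\le18\eta_i,\qquad\operatorname{dist}_i\le9\eta_i+x_i .
$$
The rates are nondecreasing, so the two costs sum to at most $z_im(63\eta_i+2x_i)$. Lemma B.2 with $\beta=\sqrt{z_i}\le1/6$ gives $x_i\le\sqrt{z_i}\,(90\eta_i+3x_i)$. Hence $x_i\le180\eta_i\sqrt{z_i}$. Summing over $i\le i^*$ finishes the proof. $\square$

### B.5 Proofs of Proposition 4.2 and Theorem 4.1

Take $\eta_0=v$ and $\Gamma_i=C_1rd\log(2r/\eta_i)$. Let $J$ be least with $\eta_J\le\varepsilon/18$. Then $\eta_J>\varepsilon/36$, and
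$$
\log(2r/\eta_J)\le\log(2r/v)+\log(36v/\varepsilon)\le C(v/\varepsilon)\log(2r/v).
$$
If the constant in Proposition 4.2 is large enough, it follows that $z_J\le1/36$ and $2m\ge160rD/\eta_J$. Lemmas B.3 and B.4 then give
$$
R\le\frac\varepsilon2+C\sum_{i\ge1}\sqrt{\frac{v2^{-i}\,rd\,(\log(2r/v)+i)}m}
\le\frac\varepsilon2+C\sqrt{\frac{v\,rd\log(2r/v)}n}\le\varepsilon .
$$
This proves the proposition.

For the theorem, put $\varepsilon=C'\big(\sqrt{LA\Delta^+/n}+(\Delta^++rD)/n\big)$ with $C'$ a large constant. If $\varepsilon\ge A$, use $\mathcal E_n\le A$. Otherwise $A\bar L\le v\le2LA+\varepsilon$, so
$$
v\,rd\log(2r/v)\le(2LA+\varepsilon)\Delta^+ .
$$
The hypothesis of Proposition 4.2 then holds, and $\mathcal E_n\le\varepsilon$. $\square$

## C Proof of the extension

We keep the notation of Appendix B.

**Lemma C.1.** There is a universal $C_2$ with the following property. Let $0<L<1/2$, $0<\theta\le1/2$, and $\Gamma\ge C_2rd\log(2r/\theta)$. A good forecaster of scale $\eta=\theta L$ and budget $\Gamma$ exists for all $n\ge n_1(r,d,D,L,\theta,\Gamma)$.

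*Proof.* All $o(1)$ terms below are as $n\to\infty$, and depend only on these six parameters.

*Preliminary list.* By Proposition 4.2, for large $n$ the first half of $S_1$ yields an $r$-list $\lambda_0$ whose risk $e_0$ satisfies $\mathbb E\,e_0\le2L$. Given $\mathcal D$ and $\lambda_0$, the observations missed by $\lambda_0$ in the second half of $S_1$ are iid from $\mathcal D'=\mathcal D(\cdot\mid Y\notin\lambda_0(X))$.

We will use $N^*=O(\sqrt n)$ of them. If fewer are available, we declare a *shortage* and trust no round. For $U\sim\operatorname{Bin}(m,e_0)$, we have $e_0\,\mathbb E[1/(1+U)]\le1/(m+1)$. Therefore
$$
\mathbb E[e_0\mathbf 1\{\text{shortage}\}]\le N^*/m=o(1). \tag{C.1}
$$
For the analysis we continue the sequence with fictitious draws from $\mathcal D'$. The resulting run agrees with the real one unless there is a shortage. The case $e_0=0$ contributes nothing to the error terms.

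*Menu and potential.* Apply Lemma 4.4 to $\mathcal D'$ with $\gamma=\theta/(2r)$, and let $\mu$ be the union of the result with $\lambda_0$. Its size is at most $s=C(r/\theta)^2$. The labels of $\vec h$ outside $\mu$ have expected mass at most $\mathbb E\,e_0\cdot\theta/2\le\eta$.

Put $N=\lceil8rsd/\theta^2\rceil$ and $T=\lceil\sqrt n\rceil$. From further draws of $\mathcal D'$, form $T$ sequences $P_1,\dots,P_T$ of $N$ points each. With $\omega=1$, define
$$
W=\prod_{i=1}^TW_{P_i}^{1/T}.
$$
Lemma 4.5(a) gives $r\log W\le C_2rd\log(2r/\theta)$.

*Forecast.* Barring a shortage, trust round $t$ if $\sum_yQ_t(y)\le r+\theta$. In a trusted round put
$$
f_t=\min\left\{1,\frac{(Q_t-\theta)_+}{1-\theta}\right\}.
$$
In an untrusted round, let $f_t$ be the indicator of $\lambda_0(X_t)$.

We claim that $\sum_yf_t(y)\le r$. This is clear unless the round is trusted and at least $r+1$ labels have $Q_t>\theta$. In that case the sum is at most $(r+\theta-(r+1)\theta)/(1-\theta)=r$. The first condition of (B.2) follows.

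In an open round, $Q\le f+\theta$ and $1-f\le2(1-Q)$ at the label $Y_t$. The first inequality gives $\langle o(1-g)Q\rangle\le\operatorname{dist}(f)+\theta L$, so Lemma B.1 yields the third condition. The second inequality, with Lemma B.1 and the menu bound, gives
$$
\langle(g-f)_+\rangle\le3\eta+\frac1m\sum_{t\le m}\mathbb P\big(t\text{ is untrusted},\ Y_t\notin\lambda_0(X_t)\big). \tag{C.2}
$$
It remains to bound the last term by $\eta$.

*Untrusted errors.* For a fixed nonempty class $F$, let
$$
\rho_i(F,x)=\sum_{y\in\mu(x)}\frac{W_{P_i}(F_{x,y})}{W_{P_i}(F)},\qquad
\xi_i(F)=\mathbb E_{X\sim\mathcal D'}\big(\rho_i(F,X)-1\big)_+ .
$$
Monotonicity of $W_{P_i}$ and Lemma 4.5(c) give $\rho_i\le\min\{s,W_{P_i+x}(F)/W_{P_i}(F)\}$. Hence
$$
(\rho_i-1)_+\le s\left(1-\frac{W_{P_i}(F)}{W_{P_i+x}(F)}\right).
$$
By Lemma 4.5(b) and exchangeability, the variables $\xi_i(F)\in[0,s]$ are iid with mean at most $sd/N$.

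Condition on $\mathcal D$, $\lambda_0$, $\mu$ and $S_2$. The sequences $P_i$ remain iid. Imposing at most $n^{1/4}$ labeled observations of $S_2$ on $\mathcal H$ produces at most $(n+1)^{n^{1/4}}$ classes. By Hoeffding's inequality, all the nonempty ones satisfy
$$
\frac1T\sum_i\xi_i(F)\le\frac{2sd}N, \tag{C.3}
$$
except with probability $(n+1)^{n^{1/4}}e^{-2Td^2/N^2}=o(1)$. The expected number of hints is at most $zm=\Gamma/\eta$, which does not depend on $n$. So with probability $1-o(1)$, inequality (C.3) holds for every class the forecaster visits.

By the inequality of arithmetic and geometric means,
$$
\sum_yQ_t(y)-r\le\sum_j\frac1T\sum_i\big(\rho_i(F^j,X_t)-1\big)_+ .
$$
Given $\mathcal D$, the pair $(X_t,Y_t)$ is independent of $\lambda_0$, $\mu$, the $P_i$ and the current classes. Markov's inequality, together with (C.1) and (C.3), bounds each probability in (C.2) by
$$
\frac{2L}\theta\cdot\frac{2rsd}N+o(1)\le\frac\eta2+o(1).
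$$
This is at most $\eta$ for large $n$. $\square$

*Proof of Theorem 5.1.* For large $n$, the lower bound is Theorem 3.1, and for $L\ge1/2$ the upper bound is Theorem 4.1.

Let $L<1/2$. Put $\eta_i=2^{-i}L$ and $\Gamma_i=C_3rd(i+\log(2r))$, where $C_3$ is a large universal constant. Let $J$ be least with $\eta_J\le\sqrt{L/n}$.

For the finitely many levels with $2^{-i}\ge L$, use Lemma C.1 with $\theta=2^{-i}$. The other levels have $\eta_i\ge4^{-i}$, so the budget $\Gamma_i$ suffices for Lemma B.3. Since $J=O(\log n)$ and $\eta_J$ has order $n^{-1/2}$, the conditions on $m$ and on the rates hold for large $n$. Lemma B.4 gives
$$
R\le9\sqrt{L/n}+180\sum_{i\ge1}\sqrt{2^{-i}L\,\Gamma_i/m}\le C\sqrt{L\,rd\log(2r)/n}.
$$
As $A>1/2$, this is the claimed bound. It is uniform over classes and priors, so the minimax theorem completes the proof. $\square$
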